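\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dint}{\mathrm{d}}

\begin{document}

\title{\bfseries A short proof of Gaussian fluctuations for edge counts in\\ high-dimensional random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Join two points of a stationary Poisson point process of intensity $\lambda$ in $\RR^d$ if they are at most $\delta$ apart, and count the edges whose midpoint lies in the unit ball. For $\delta=1/d$, Grygierek and Th\"ale proved a central limit theorem for this count, with a rate in the Wasserstein distance, as the dimension and the expected count tend to infinity. We give a short proof of their theorem by size biasing. It uses only Mecke's formula, the standard bounds for Stein's equation, and second moments. It yields their rate with the explicit constant $6$, for all $d\geq1$, $\lambda>0$ and $0<\delta\leq 1/d$.
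\end{abstract}

\section{Introduction and main result}

Let $\eta$ be a stationary Poisson point process in $\RR^d$ with intensity $\lambda\in(0,\infty)$, and let $\delta>0$. The random geometric graph has vertex set $\eta$, and its edges are the pairs of distinct vertices at distance at most $\delta$; the standard reference is \cite{PenroseBook}. We write $\BB^d$ for the unit ball and $\kappa_d$ for its volume, and study the number of edges with midpoint in $\BB^d$,
\[
\cE=\cE(\lambda,\delta,d):=\frac12\sum_{\substack{x,y\in\eta\\ x\neq y}}{\bf 1}\Big\{\|x-y\|\leq\delta,\ \frac{x+y}{2}\in\BB^d\Big\}.
\]

In fixed dimension, rates of normal approximation for edge counts were derived from the Wiener--It\^o chaos expansion in \cite{LachiezeReyPeccati,ReitznerSchulte,ReitznerSchulteThaele}. Grygierek and Th\"ale \cite{GrygierekThaele} let the dimension grow. They took $\delta_d=1/d$ and intensities $\lambda_d$ with
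\begin{equation}\label{eq:growth}
\lim_{d\to\infty}\kappa_d^2\lambda_d^2\delta_d^d=\infty,
\end{equation}
which says that the expected number of edges diverges. Other limit theorems in growing dimension can be found in \cite{BonnetEtAl,Grygierek}.

The purpose of this note is to give a short proof of the main result of \cite{GrygierekThaele}, in the following explicit form. Here $d_W$ is the Wasserstein distance, defined in Section \ref{sec:tools}.

\begin{theorem}\label{thm:CLT}
Let $Z$ be a standard Gaussian random variable. For all $d\in\NN$, $\lambda>0$ and $0<\delta\leq1/d$,
\begin{equation}\label{eq:main}
d_W\bigg(\frac{\cE-\EE[\cE]}{\sqrt{\Var[\cE]}},Z\bigg)\leq 6\,(\kappa_d\lambda)^{-\frac12}\max\Big\{1,(\kappa_d\lambda\delta^d)^{-\frac12}\Big\}.
\end{equation}
In particular, if $0<\delta_d\leq 1/d$ and \eqref{eq:growth} holds, then the standardized versions of $\cE(\lambda_d,\delta_d,d)$ converge in distribution to $Z$ as $d\to\infty$.
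\end{theorem}

For $\delta_d=1/d$ this is \cite[Theorem 1]{GrygierekThaele}, with the constants there taken to be $c_1=6$ and $c_2=1$. The original proof applies the second-order Poincar\'e inequality of Last, Peccati and Schulte \cite{LastPeccatiSchulte}, which rests on Malliavin calculus and Mehler's formula. It then computes third and fourth moments of difference operators and estimates three error terms in each of three asymptotic regimes. The recent sharpened inequalities of Trauthwein and Yukich \cite{TrauthweinYukich} also rest on Malliavin calculus and involve fourth moments. The proof below needs no Malliavin calculus, chaos expansion or general normal approximation theorem. It computes no moment above the second, and it has no case distinction.

The idea is to plant one extra edge and count the edges that this creates. Averaged over the position of the planted edge, this number is a constant plus a \emph{linear} statistic of $\eta$, so its variance can be read off at once. Both error terms in Stein's method are then compared directly with $\Var[\cE]$, and the geometry enters only through a bound on the expected degree and a lower bound for the variance.

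The underlying technique is classical. Normal approximation by size biasing is due to Baldi, Rinott and Stein \cite{BaldiRinottStein} and Goldstein and Rinott \cite{GoldsteinRinott}, and the Taylor expansion in our proof of Proposition \ref{prop:general} is the one behind \cite[Theorem 1.1]{GoldsteinRinott}. A version for random measures, based on Palm theory, was developed by Chen, R\"ollin and Xia \cite{ChenRoellinXia}. The coupling obtained by inserting points through Mecke's formula was used for Poisson approximation by Penrose \cite{Penrose}, who also deduced asymptotic normality of edge counts in a sparse regime; see also \cite{PianoforteSchulte}. What we add is the observation that this coupling obeys the dimension-free estimates of Lemma \ref{lem:moments}, and that these give the full rate \eqref{eq:main} for small and large degrees alike.

\medbreak

Section \ref{sec:prelim} states the two textbook facts that we use. Section \ref{sec:general} proves a bound for second-order $U$-statistics with indicator kernels, and Section \ref{sec:proof} deduces Theorem \ref{thm:CLT} from it.

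\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

In this section and the next, $\eta$ is a Poisson point process on $\RR^d$ whose intensity measure $\Lambda$ is locally finite and has no atoms. We regard $\eta$ both as a counting measure and as a set of points. The set of $k$-tuples of distinct points of $\eta$ is $\eta^k_{\neq}$, and $\varepsilon_x$ is the unit mass at $x$. Integrals without a domain extend over the whole space.

\subsection{Mecke's formula and Stein's equation}\label{sec:tools}

Mecke's formula \cite[Theorem 4.4]{LastPenrose} states that, for $k\in\NN$ and measurable $g\geq0$,
\begin{equation}\label{eq:Mecke}
\EE\sum_{(x_1,\ldots,x_k)\in\eta^k_{\neq}}g(x_1,\ldots,x_k;\eta)=\int\EE\big[g(x_1,\ldots,x_k;\eta+\varepsilon_{x_1}+\dots+\varepsilon_{x_k})\big]\,\Lambda^k(\dint(x_1,\ldots,x_k)).
\end{equation}
We need only $k=1$ and $k=2$. For a bounded, $\Lambda$-integrable function $g:\RR^d\to[0,\infty)$, these two cases give the familiar identities
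\begin{equation}\label{eq:linear}
\EE\sum_{z\in\eta}g(z)=\int g\,\dint\Lambda\qquad\text{and}\qquad\Var\sum_{z\in\eta}g(z)=\int g^2\,\dint\Lambda.
\end{equation}

For an integrable random variable $W$, the Wasserstein distance $d_W(W,Z)$ is the supremum of $|\EE[\psi(W)]-\EE[\psi(Z)]|$ over all $1$-Lipschitz functions $\psi:\RR\to\RR$. Convergence in this distance implies convergence in distribution. For each such $\psi$, Stein's equation $f'(w)-wf(w)=\psi(w)-\EE[\psi(Z)]$ has a bounded solution $f$ such that $|f'|\leq1$ and $f'$ is $2$-Lipschitz \cite[Lemma 2.4]{ChenGoldsteinShao}. Hence
\begin{equation}\label{eq:Stein}
d_W(W,Z)\leq\sup_f\big|\EE[f'(W)-Wf(W)]\big|,
\end{equation}
where $f$ ranges over the bounded differentiable functions with
\begin{equation}\label{eq:Taylor}
|f'(w)|\leq1\qquad\text{and}\qquad|f(w+t)-f(w)-tf'(w)|\leq t^2\qquad\text{for all }w,t\in\RR.
\end{equation}

\section{A general bound for second-order $U$-statistics}\label{sec:general}

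Let $h:\RR^d\times\RR^d\to\{0,1\}$ be symmetric and measurable, and put
\[
F:=\frac12\sum_{(x,y)\in\eta^2_{\neq}}h(x,y),\qquad A(x):=\int h(x,y)\,\Lambda(\dint y).
\]
Thus $F$ counts the edges of the graph on $\eta$ defined by $h$, and $A(x)$ is the expected degree of a vertex placed at $x$. Throughout this section we assume that, for some $u<\infty$,
\begin{equation}\label{eq:assumption}
A(x)\leq u\quad\text{for all }x\in\RR^d\qquad\text{and}\qquad m:=\frac12\int A\,\dint\Lambda\in(0,\infty).
\end{equation}
The measure $\nu(\dint(x,y)):=\frac12h(x,y)\,\Lambda(\dint x)\Lambda(\dint y)$ has total mass $m$, and $\EE[F]=m$ by \eqref{eq:Mecke}.

Suppose that $h(x,y)=1$. Adding two new vertices $x$ and $y$ to $\eta$ creates the edge between them, together with their edges to $\eta$. So $F$ increases by
\[
\Delta=\Delta(x,y):=1+\sum_{z\in\eta}\big(h(x,z)+h(y,z)\big).
\]
Mecke's formula with $k=2$ therefore gives the size-bias identity
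\begin{equation}\label{eq:sizebias}
\EE[F\varphi(F)]=\EE\int\varphi(F+\Delta)\,\dint\nu
\end{equation}
for measurable $\varphi\geq0$. Since $m<\infty$, it extends by linearity to bounded measurable $\varphi$. We write $T:=\int\Delta\,\dint\nu$ and $\sigma^2:=\Var[F]$.

\begin{lemma}\label{lem:moments}
Under \eqref{eq:assumption},
\begin{itemize}
\item[(a)] $\sigma^2=\EE[T]=m+\int A^2\,\dint\Lambda\in(0,\infty)$,
\item[(b)] $\Var[T]\leq u^2\sigma^2$,
\item[(c)] $\EE\int\Delta^2\,\dint\nu\leq(3+2u)\,\sigma^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Integrating the definition of $\Delta$ against $\nu$ and using the symmetry of $h$, we get
\[
T=m+\sum_{z\in\eta}B(z),\qquad\text{where}\qquad B(z):=\int h(x,z)A(x)\,\Lambda(\dint x)\leq uA(z).
\]
Since $\int B\,\dint\Lambda=\int A^2\,\dint\Lambda\leq 2um<\infty$, the identities \eqref{eq:linear} yield
\[
\EE[T]=m+\int A^2\,\dint\Lambda\qquad\text{and}\qquad\Var[T]=\int B^2\,\dint\Lambda\leq u^2\int A^2\,\dint\Lambda\leq u^2\,\EE[T].
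\]
Taking $\varphi(t)=t$ for $t\geq0$ in \eqref{eq:sizebias} gives $\EE[F^2]=m^2+\EE[T]$, that is, $\sigma^2=\EE[T]$. This proves (a) and (b).

For (c), fix $x$ and $y$, and apply \eqref{eq:linear} to $g=h(x,\cdot)+h(y,\cdot)$. Since $g^2\leq2g$,
\[
\EE[\Delta]=1+A(x)+A(y)\leq1+2u\qquad\text{and}\qquad\Var[\Delta]\leq2\,\EE[\Delta].
\]
Hence $\EE[\Delta^2]\leq(3+2u)\,\EE[\Delta]$. Now integrate against $\nu$ and use $\EE[T]=\sigma^2$.
\end{proof}

\begin{proposition}\label{prop:general}
Let $h$ be a symmetric, measurable, $\{0,1\}$-valued kernel satisfying \eqref{eq:assumption}. Then
\[
d_W\Big(\frac{F-m}{\sigma},Z\Big)\leq\frac{3(1+u)}{\sigma}.
\]
\end{proposition}

\begin{proof}
Put $W:=(F-m)/\sigma$, and let $f$ be bounded and satisfy \eqref{eq:Taylor}. We apply \eqref{eq:sizebias} with $\varphi(t)=f((t-m)/\sigma)$ and recall that $\nu$ has mass $m$. This gives
\[
\EE[Wf(W)]=\frac1\sigma\,\EE\int\Big(f\Big(W+\frac\Delta\sigma\Big)-f(W)\Big)\,\dint\nu=\frac{1}{\sigma^2}\,\EE[Tf'(W)]+R,
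\]
where $|R|\leq\sigma^{-3}\,\EE\int\Delta^2\,\dint\nu$ by \eqref{eq:Taylor}. As $|f'|\leq1$ and $\EE|T-\sigma^2|\leq\sqrt{\Var[T]}$, Lemma \ref{lem:moments} shows that
\[
\big|\EE[f'(W)-Wf(W)]\big|\leq\frac{\EE|T-\sigma^2|}{\sigma^2}+|R|\leq\frac{u}{\sigma}+\frac{3+2u}{\sigma}.
\]
The claim follows from \eqref{eq:Stein}.
\end{proof}

\section{Proof of Theorem \ref{thm:CLT}}\label{sec:proof}

Now let $\Lambda$ be $\lambda$ times Lebesgue measure, and take
\[
h(x,y):={\bf 1}\Big\{\|x-y\|\leq\delta,\ \frac{x+y}{2}\in\BB^d\Big\},\qquad n:=\kappa_d\lambda,\qquad u:=\kappa_d\lambda\delta^d.
\]
Then $F=\cE$. Also $A\leq u$, because a ball of radius $\delta$ has $\Lambda$-measure $u$. It remains to bound the variance from below. The estimate is essentially the one in \cite{GrygierekThaele}, and we include its proof.

\begin{lemma}\label{lem:variance}
If $0<\delta\leq1/d$, then $m=\frac12nu$ and $\sigma^2\geq\frac12nu(1+u)$.
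\end{lemma}

\begin{proof}
The map $(x,y)\mapsto(\frac{x+y}{2},x-y)$ preserves Lebesgue measure, so $m=\frac12nu$. In particular, \eqref{eq:assumption} holds.

If $\|x\|\leq1-\delta/2$ and $\|x-y\|\leq\delta$, then $\|\frac{x+y}{2}\|\leq\|x\|+\delta/2\leq1$. Thus $A=u$ on the ball of radius $1-\delta/2$ about the origin. By Bernoulli's inequality, this ball has $\Lambda$-measure $n(1-\delta/2)^d\geq n(1-d\delta/2)\geq n/2$. Lemma \ref{lem:moments}(a) now gives $\sigma^2\geq\frac12nu+\frac12nu^2$.
\end{proof}

\begin{remark}
The two-sided variance estimate of \cite{GrygierekThaele} follows in the same way. Indeed, $A(x)=0$ for $\|x\|>1+\delta/2$, so Lemma \ref{lem:moments}(a) gives, for $0<\delta\leq 1/d$,
\[
\tfrac12nu+\big(1-\tfrac\delta2\big)^dnu^2\leq\Var[\cE]\leq\tfrac12nu+\big(1+\tfrac\delta2\big)^dnu^2.
\]
The upper bound is not needed here.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
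By Proposition \ref{prop:general} and Lemma \ref{lem:variance}, the left-hand side of \eqref{eq:main} is at most
\[
\frac{3(1+u)}{\sqrt{\frac12nu(1+u)}}=3\sqrt2\,\Big(\frac1n+\frac1{nu}\Big)^{\frac12}\leq6\max\Big\{n^{-\frac12},(nu)^{-\frac12}\Big\},
\]
which is the right-hand side of \eqref{eq:main}. Condition \eqref{eq:growth} says that $nu\to\infty$ as $d\to\infty$. Since $n^2\geq nu$, it also forces $n\to\infty$. Hence the bound tends to zero, and convergence in distribution follows.
\end{proof}

\end{document}
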